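# When Can Bandit Learners Have Negative Regret? An Exponential Gap in the Profit from Leader Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Lin and Lin proposed frequent changes of strong leaders as a source of negative regret, and hence of profit for a market maker. We ask how much of this profit survives bandit feedback. Consider a fixed number of experts and $T$ rounds of losses in $[0,1]$, chosen in advance. Suppose that the leader changes at least $K$ times with margin $\delta\le1$, where $K\le cT$ for a small constant $c$, and put $\alpha=\delta K/T$. With two experts and full information, a learner can beat the best expert by $\alpha-o(1)$ per round.

We prove that under bandit feedback the optimal long-run profit per round is positive for every $\alpha>0$, but is only $\exp(-\alpha^{-\Theta(1)})$ as $\alpha\to0$. The threshold for guaranteeing negative regret is $\delta K=T/(\log T)^{\Theta(1)}$, whereas $\delta K>\sqrt T$ suffices for two experts with full information. The exponents in our upper and lower bounds differ. For margins $\delta\ge1$, we show that tracking the best expert attains the optimal threshold up to logarithmic factors. We also obtain a $T/(\log T)^{\Theta(1)}$ threshold for a posted-price market maker facing one scheduled trader among noise traders.

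## 1 Introduction

A prediction market maker sells securities now and pays for the realized outcome later. If trades are executed at the posted prices, its loss in the worst outcome is the regret of an online learner [1]. A guarantee of profit is therefore a guarantee of *negative* regret. No learner has such a guarantee on all sequences, so the question is which patterns permit it.

Chen, Lu, Lin and Lin [7] put forward two patterns. In one, the lead in cumulative loss changes hands often, and every leader is ahead by a margin. In the other, a few long periods are each dominated by one expert. A learner exploits the second pattern by *tracking*: it detects the dominant expert and follows it. The first pattern promises more, because it can apply when leadership is too brief to detect statistically.

Both patterns were studied with full information. It is natural to expect that little changes if the learner sees only its own loss. With two experts, this restriction changes the minimax regret by a constant factor, and tracking remains possible at essentially the same rate. *We show that the profit from leader changes behaves very differently: it survives bandit feedback, but shrinks exponentially.*

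### 1.1 Our Results

Let $V(T,K,\delta)$ be the minimax expected regret of a bandit learner over loss sequences, fixed in advance, with at least $K$ changes of leaders of margin $\delta$. The number $d\ge2$ of experts is fixed, and the learner knows $T$, $K$ and $\delta$. For $\delta\le1$ and $1\le K\le cT$, write $\alpha=\delta K/T$.

| | Full information, $d=2$ | Bandit feedback |
|---|---|---|
| Negative regret is guaranteed when | $\delta K>\sqrt T$ | $\delta K\ge C_d\,T\ln\ln T/\sqrt{\ln T}$ |
| Regret is still $\Omega(\sqrt T)$ when | | $\delta K\le c\,T/\ln^{15}T$ |
| Long-run profit per round is at least | $\alpha$ | $\exp(-\tilde O(\alpha^{-2}))$ |
| Long-run profit per round is at most | | $O(\exp(-c\,\alpha^{-1/15}))$ |

The full-information column is elementary (Proposition 1). The bandit column comes from two theorems.

(i) We give a no-regret bandit algorithm with linearly negative regret for any prescribed positive frequency and margin of leader changes (Theorem 4). It does not estimate who is leading, and it needs no low-deviation assumption. It bets that its observations will fail a test of randomness at one of many time scales.

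(ii) We construct sequences whose leader changes $T/\mathrm{polylog}\,T$ times and on which every bandit learner has regret $\Omega(\sqrt T)$ (Theorem 7). For $\delta\le1/2$, these sequences have a strong leader at every step. For $\delta\ge1$, the theorem shows that negative regret requires $\delta^2K\ge T/\mathrm{polylog}\,T$, which is the tracking threshold up to logarithms.

Section 5 translates both theorems to market making with noise traders.

### 1.2 Related Work

Follow the Regularized Leader with a fixed regularizer never has negative regret [11]. Guzmán, Mehta and Mortazavi [12] bound how negative it can be with changing regularizers. FlipFlop [10] and SMART [4] benefit from *few* leader changes. The use of *many* changes as a source of profit is from [7]. We apply their condition to unregularized cumulative losses and do not rely on their theorems.

The established route to negative regret is tracking [13], which Exp3.S provides for bandits [3]. Recent work treats an unknown number of switches [20] and uses negative static regret to pay for exploration [17]. A tracking bound of order $\sqrt{KT}$ exceeds the benefit $\delta K$ of the leader changes whenever $\delta\le1$. To our knowledge, neither a bandit profit guarantee in this range nor an impossibility result like Theorem 7 was known.

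Our algorithm combines Cover's betting rule [8], random playout [18], and a truncated variance-ratio statistic in the spirit of Lo and MacKinlay [16]. Profits from mean reversion in observed prices appear in [6, 2].

Our lower bound has several predecessors in spirit. Dekel, Ding, Koren and Peres [9] use a multiscale process to separate bandit from full-information learning with switching costs. Benjamini, Kozma and Romik [5] construct bounded walks with pairwise independent steps. We need correlations of all orders to be small, as in multiplicative systems [14]. The idea of hiding a trader in noise goes back to Kyle [15].

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change between statements.

### 2.1 Strong Leaders and Tracking

The losses $\ell_1,\dots,\ell_T\in[0,1]^d$ are fixed before play. Let $L_t=\sum_{s\le t}\ell_s$ and $L_t^*=\min_iL_t(i)$. In round $t$, a bandit learner selects an expert $I_t$ and observes only $\ell_t(I_t)$. Its regret is
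$$\mathrm{Reg}=\sum_{t=1}^T\ell_t(I_t)-L_T^*.$$

**Definition 1.** Expert $i$ is a *$\delta$-strong leader* at time $t$ if $L_t(j)\ge L_t(i)+\delta$ for all $j\ne i$. A sequence has *$K$ changes of $\delta$-strong leaders* if there are times $t_0<\dots<t_K$ with $\delta$-strong leaders $i_0,\dots,i_K$ such that $i_k\ne i_{k-1}$ for every $k$.

The value $V(T,K,\delta)$ is the infimum over bandit learners of the supremum of $\mathbb E\,\mathrm{Reg}$ over such sequences.

We use the following guarantee for Exp3.S [3, Section 8]. With $D$ arms, $n$ rounds and losses in $[0,1]$ fixed in advance, its expected regret against any arm sequence with at most $S$ constant pieces is
$$O\big(\sqrt{SDn\ln(Dn)}\big),\tag{1}$$
when it is tuned for $S$ and $n$.

**Proposition 1.** *We have $V(T,K,\delta)\le O(\sqrt{dKT\ln(dT)})-\delta K$ for $K\ge1$. With $d=2$ and full information, the corresponding value is at most $\sqrt T-\delta K$.*

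*Proof.* Consider playing $i_0$ up to time $t_0$, then $i_k$ on $(t_{k-1},t_k]$, and finally the best expert overall. The loss on $(t_{k-1},t_k]$ is at most $L^*_{t_k}-L^*_{t_{k-1}}-\delta$. The total is therefore at most $L_T^*-\delta K$, and (1) gives the first claim.

With two experts and full information, take $t_0$ to be the first time with a strong leader, and each later $t_k$ to be the first time the other expert is a strong leader. This comparator can then be played online once its first and last experts are specified. Exponential weights over the four choices costs at most $\sqrt{(T/2)\ln4}\le\sqrt T$. ∎

### 2.2 Correspondence with Market Making

Consider one security paying $0$ or $1$. In round $t$, the market maker posts a price $(1+x_t)/2$, where $x_t\in[-1,1]$, and fills an order $Y_t\in\{\pm1\}$. As in the accounting of [7], the whole order is executed at the posted price. The profit in the worse outcome is
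$$\sum_t\frac{1+x_t}{2}Y_t-\max\Big\{0,\sum_tY_t\Big\}=\frac12\Big(\sum_tx_tY_t-\Big|\sum_tY_t\Big|\Big).\tag{2}$$

Now consider two experts. Put $\Delta_t=\ell_t(2)-\ell_t(1)$, and write $x_t=1$ or $x_t=-1$ when expert 1 or 2 is selected. Then
$$-\mathrm{Reg}=\frac12\Big(\sum_tx_t\Delta_t-\Big|\sum_t\Delta_t\Big|\Big).\tag{3}$$

### 2.3 A Moment Inequality

If $p\ge2$ and $\mathbb E[D\mid X]=0$, then $\|X+D\|_p^2\le\|X\|_p^2+(p-1)\|D\|_p^2$ [19]. Induction on the number of variables gives the following consequence. For independent mean-zero $W_i$ with $\|W_i\|_p\le\sigma$,
$$\Big\|\sum_Sc_S\prod_{i\in S}W_i\Big\|_p^2\le\sum_Sc_S^2\,(p\sigma^2)^{|S|}.\tag{4}$$

## 3 Betting on a Multiscale Test

### 3.1 Condition: Movement near a Tie

Call round $t$ *close* for the pair $a,b$ if both $L_t(a)$ and $L_t(b)$ are at most $L_t^*+1$. Define
$$\Gamma_{ab}=\sum_{t\text{ close for }a,b}(\ell_t(b)-\ell_t(a))^2.$$

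**Lemma 2.** *If there are $K$ changes of $\delta$-strong leaders, where $\delta\le1$ and $\delta K\ge\alpha T$, then some pair has $\Gamma_{ab}\ge\alpha^2T/d^2$.*

*Proof.* Let $e_t$ be the largest value of $|\ell_t(b)-\ell_t(a)|$ over pairs for which $t$ is close, or zero if there is no such pair. On $[t_{k-1},t_k]$, put $a=i_{k-1}$ and $g_t=\min_{b\ne a}L_t(b)-L_t(a)$. When clipped to $[0,\delta]$, this lead falls from $\delta$ to $0$.

Suppose the clipped lead decreases in round $t$. Then $|g_t|\le1$. If $b$ attains the minimum defining $g_t$, the round is close for $a,b$, and $g_{t-1}-g_t\le|\ell_t(b)-\ell_t(a)|\le e_t$.

Hence $\sum_te_t\ge\delta K$, and Cauchy–Schwarz gives $\sum_te_t^2\ge\alpha^2T$. There are fewer than $d^2$ pairs. ∎

### 3.2 The Test and the Betting Routine

Given $\gamma\in(0,1/2]$, set
$$\beta=\frac{\gamma}{64},\qquad\Lambda=2\ln\frac{32}\beta,\qquad J=\Big\lceil\frac{8\Lambda}\beta\Big\rceil,\qquad m=J^2,\qquad B=m^{6J}.$$
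Thus $\ln B=O(\gamma^{-1}\ln^2(1/\gamma))$.

At scale $j\in\{0,\dots,J-1\}$, put $w=m^{6j}$ and divide a block of $B$ rounds into windows of length $mw$. For a vector $\xi$ on one window, define
$$S(\xi)=\frac1{mw}\sum_{t=0}^{(m-1)w-1}\min\Big\{\frac{(\xi_{t+1}+\dots+\xi_{t+w})^2}{w},\,\Lambda\Big\},$$
$$\phi(\xi,v)=|S(\xi)-v|+\mathbf 1\Big\{\max_t|\xi_1+\dots+\xi_t|>m\sqrt w\Big\}.$$
For $y\in\{\pm1\}^B$, obtain $\Phi(y)$ by averaging $\phi(y,1)$ over the windows of each scale, and then over the scales. Note that $0\le\Phi\le\Lambda+1$.

**Algorithm 1: Betting on experts $a,b$ for one block.** For $t=1,\dots,B$:

1. Draw fresh uniform signs $U\in\{\pm1\}^{B-t}$ and set
$$x_t=\frac{\Phi(Y_{<t},1,U)-\Phi(Y_{<t},-1,U)}{2(\Lambda+1)}\in\Big[-\frac12,\frac12\Big].$$
2. Select $a$ with probability $(1+x_t)/2$, and select $b$ otherwise.
3. If $a$ was selected, set $\hat\Delta_t=-2\ell_t(a)/(1+x_t)$. Otherwise set $\hat\Delta_t=2\ell_t(b)/(1-x_t)$.
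4. Draw $Y_t\in\{\pm1\}$ with mean $\hat\Delta_t/4$.

The idea of the analysis is that movement near a tie can pass the test at a given scale only if the lead spends some time at a corresponding height. Different scales require different heights, and one block does not have enough time for all of them.

**Lemma 3.** *Let $\Gamma$ be the contribution of one block to $\Gamma_{ab}$. The expected loss of Algorithm 1 on this block is at most*
$$\sum_t\frac{\ell_t(a)+\ell_t(b)}2-\frac2{\Lambda+1}\Big(\frac\Gamma{16B}-\beta\Big).$$

*Proof.* Put $\Delta_t=\ell_t(b)-\ell_t(a)$ and $X_t=L_t(b)-L_t(a)$. Given the past, $Y_t$ has mean $\Delta_t/4$. The signs $Y_t$ are therefore independent, and $Z_t=Y_t-\Delta_t/4$ has mean zero and variance $1-\Delta_t^2/16$.

*Step 1: independent noise passes the test.* Let the coordinates of $\xi$ be independent and centered, each confined to an interval of length 2, with average variance $v$. We claim that
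$$\mathbb E\,\phi(\xi,v)\le\eta:=\Lambda/J+4e^{-\Lambda/2}+2/m.\tag{5}$$
Without truncation, $\mathbb ES(\xi)$ would be within $1/m$ of $v$. By Hoeffding's inequality, truncation changes it by at most $\int_\Lambda^\infty2e^{-u/2}du=4e^{-\Lambda/2}$. Each summand of $S$ is correlated with fewer than $2w$ summands, so $\mathrm{Var}\,S\le\Lambda^2/m=(\Lambda/J)^2$. Kolmogorov's inequality bounds the expectation of the indicator by $1/m$. This proves (5).

*Step 2: one window.* Consider a window $(s,s+mw]$. Let $\nu$ be the average over it of $(\Delta_t^2/16)\mathbf 1\{t\text{ is close}\}$, and let $v$ be the average variance of $Z_t$. Thus $\nu\le1-v$. Let $\theta$ be the fraction of times $t\in[s,s+mw)$ satisfying
$$\sqrt w/m<|X_t|\le17m\sqrt w.\tag{6}$$
We claim that every realization satisfies
$$\nu\le\phi(Y,1)+\phi(Z,v)+\sqrt\Lambda/m+2\Lambda\theta.\tag{7}$$

This is immediate if the window has no close round, or if either indicator equals one. Otherwise $|X_t|\le1$ somewhere in the window. Since $\Delta_t=4(Y_t-Z_t)$, we then have $|X_t|\le17m\sqrt w$ throughout $[s,s+mw]$.

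Compare corresponding summands of $S(Y)$ and $S(Z)$. The map $u\mapsto\min\{u^2,\Lambda\}$ is $2\sqrt\Lambda$-Lipschitz. So if $|X|\le\sqrt w/m$ at both endpoints of the interval, the summands differ by at most $\sqrt\Lambda/m$. In the remaining case, an endpoint satisfies (6), and they differ by at most $\Lambda$. Each time is an endpoint of at most two intervals. Hence $S(Y)-S(Z)\le\sqrt\Lambda/m+2\Lambda\theta$, which gives (7).

*Step 3: all scales.* At scale $j$, the range in (6) is $(m^{3j-1},17m^{3j+1}]$. These ranges are disjoint, so the average of $\theta$ over windows and scales is at most $1/J$.

Let $\bar\Phi$ be the mean of $\Phi$ under uniform signs. By (5), $\bar\Phi\le\eta$. Averaging (7) and applying (5) to $Z$ gives
$$\mathbb E\,\Phi(Y)-\bar\Phi\ge\frac\Gamma{16B}-2\eta-\frac{\sqrt\Lambda}m-\frac{2\Lambda}J\ge\frac\Gamma{16B}-\beta.$$

*Step 4: the bets.* Let $\Phi_t=\mathbb E_U\Phi(Y_1,\dots,Y_t,U)$. Then
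$$\Phi_t-\Phi_{t-1}=(\Lambda+1)\,\mathbb E[x_t\mid Y_{<t}]\,Y_t.$$
The expected saving relative to the average loss of $a$ and $b$ is therefore
$$\frac12\,\mathbb E\sum_tx_t\Delta_t=\frac2{\Lambda+1}\big(\mathbb E\,\Phi(Y)-\bar\Phi\big).\qquad∎$$

### 3.3 Profit (Negative Regret) Bounds

**Algorithm 2.** Divide time into blocks of length $B$. In each block, the options are to follow one expert throughout or to run Algorithm 1 on one pair. Choose among these options using Exp3.S, tuned for three constant pieces, with the observed block loss divided by $B$ as feedback.

**Theorem 4.** *Let $d\ge2$ and $\gamma\in(0,1/2]$, and let $B=\exp(O(\gamma^{-1}\ln^2(1/\gamma)))$ be as above. On every fixed loss sequence, Algorithm 2 has expected regret at most $Cd\sqrt{BT\ln(dT)}$. If some pair has $\Gamma_{ab}\ge\gamma T$, then*
$$\mathbb E\,\mathrm{Reg}\le Cd\sqrt{BT\ln(dT)}-T/B^2.$$
*In particular, with $\gamma=\alpha^2/d^2$, this bound holds on every sequence with $K$ changes of $\delta$-strong leaders, provided that $\delta\le1$ and $\delta K\ge\alpha T$.*

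*Proof.* The bounds are trivial if $B>T$. Otherwise, pad the last block with zero losses, so there are at most $2T/B$ blocks. Fix independent internal randomness for every block and option. The resulting block losses form a table fixed in advance, with at most $d^2$ options. By (1), Algorithm 2 is within $O(d\sqrt{BT\ln(dT)})$ of every option sequence with at most three pieces. Constant sequences give the first claim.

For the second claim, let $(s_1,s_2]$ be the shortest interval of whole blocks containing all close rounds of $a,b$. Consider these three pieces.

- Follow $a$ until $s_1$. This costs at most $L^*_{s_1}+B+1$.
- Run Algorithm 1 on $(s_1,s_2]$. The average loss of $a$ and $b$ there is at most $L^*_{s_2}-L^*_{s_1}+B+1$.
- Follow the best overall expert after $s_2$. This costs at most $L_T^*-L^*_{s_2}$.

By Lemma 3, the expected saving in the second piece is at least
$$\frac2{\Lambda+1}\Big(\frac\gamma{16}-2\beta\Big)\frac TB=\frac{\gamma T}{16(\Lambda+1)B}\ge\frac T{B^2}.$$
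The comparator thus has expected loss at most $L_T^*+2B+2-T/B^2$. The term $2B+2$ is absorbed because $B\le T$. The last claim follows from Lemma 2. ∎

## 4 Hiding Leader Changes from a Bandit Learner

We now show that the profit must be exponentially small in a power of $1/\alpha$.

### 4.1 Words and Their Shadows

A *word* is an element of $\{-1,0,1\}^n$. We encode each symbol as a loss vector for two experts:

- $1$ becomes $(0,1)$;
- $-1$ becomes $(1,0)$;
- $0$ becomes $(0,0)$ or $(1,1)$, according to a fresh fair coin.

The symbol equals $\ell(2)-\ell(1)$. Record the learner's observation as $Y=1-2\ell(1)$ if it selects expert 1, and as $Y=2\ell(2)-1$ otherwise.

Given the word $\omega$, the observations are independent signs with means $\omega_t$, *whatever the learner selects*. If $\omega$ has law $P$, their density with respect to uniform signs is
$$h_P(y)=\mathbb E_{\omega\sim P}\prod_t(1+\omega_ty_t).$$
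We call this density the *shadow* of $P$. Mixtures of laws give mixtures of shadows. Independent concatenation gives products, and the zero word has shadow 1.

A law is *zero-sum* if all its words sum to zero. We seek a zero-sum law on very long words that returns to zero frequently but has a nearly constant shadow.

Fix a sufficiently large power of two $p$, and put
$$\kappa=p^{-2},\qquad\rho=2^{-12}p^{-14}.$$
Norms of functions on the cube refer to uniform signs, and $\|\cdot\|$ means $\|\cdot\|_p$. A function $r$ is *balanced* if it has mean zero and $r(-y)=r(y)$. On four consecutive copies of its domain, write $\Sigma r=r^{(1)}+\dots+r^{(4)}$.

### 4.2 Keeping the Shadow Flat

Concatenating four words with shadow $1-r$ gives a shadow close to $1-\Sigma r$, so the discrepancy doubles in $L_2$. The next lemma says that mixing in a small amount of a suitable zero-sum law keeps a discrepancy small for many successive scales. It is proved in Appendix A.

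**Lemma 5.** *Let $r$ be balanced on $\{\pm1\}^n$, with $\|r\|\le\rho$, and put $r_0=r$. For $1\le i\le p/10$, there are a zero-sum law $Q_i$ on words of length $4^in$ and functions $r_i,\hat Q_i$ on the corresponding cube, such that $r_i$ and $\hat Q_i-1$ are balanced and*

*(a)* $\|r_i\|\le2\sqrt{\rho/p^3}$*, which also holds for $i=0$;*

*(b)* $\|\Sigma r_{i-1}-\kappa(\hat Q_i-1)-r_i\|\le5\rho/p$*;*

*(c)* $\|h_{Q_i}-\hat Q_i\|_1=O(3^i2^{-p})$.

The error in (b) is smaller than $\rho$ by a factor of order $p$. The errors from order $p$ applications can therefore be collected into one new discrepancy, to which the lemma applies again.

**Proposition 6.** *Let $P_0$ be a zero-sum law, invariant under negation, with $\|h_{P_0}-1\|\le\rho$. For each integer $0\le J\le p/10$, there is a zero-sum law $P_J$ on words consisting of $4^J$ cells, each as long as a word of $P_0$, with these properties.*

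*(a) Its shadow is within $L_1$ distance $2^{-p/2}$ of a function of $L_2$ norm at most 2.*

*(b) It can be sampled by first drawing a set of "intact" cells and the contents of all other cells, and then filling the intact cells independently from $P_0$. Each cell is intact with probability at least $0.99$. The symbols preceding any intact cell sum to zero.*

*Proof.* We construct laws $P_j$ and approximate shadows $\hat P_j$, starting with $\hat P_0=h_{P_0}$. At level $\tau$ we introduce a balanced function $r^\tau$ of norm at most $\rho$, starting with $r^0=1-\hat P_0$. Lemma 5 supplies its descendants $r_i^\tau$, $Q_i^\tau$ and $\hat Q_i^\tau$. We maintain
$$1-\hat P_j=w_j:=\sum_{\tau=0}^j\theta_\tau\,r^\tau_{j-\tau},\qquad0<\theta_\tau\le1,\tag{8}$$
where the weights depend on $j$. Lemma 5(a) gives $\|w_j\|\le\sqrt{\rho/p}$.

For $j<J$, put $F=\kappa\sum_\tau\theta_\tau$ and define
$$P_{j+1}=\frac1{1+F}\Big(P_j^{\otimes4}+\kappa\sum_{\tau\le j}\theta_\tau\,Q^\tau_{j+1-\tau}\Big).$$
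Define $\hat P_{j+1}$ by the same formula with hats. Since the four factors depend on disjoint coordinates, $\hat P_j^{\otimes4}=1-\Sigma w_j+E$ with $\|E\|\le7\|w_j\|^2$. Consequently,
$$
\begin{aligned}
(1+F)(1-\hat P_{j+1})&=\sum_\tau\theta_\tau\big(\Sigma r^\tau_{j-\tau}-\kappa(\hat Q^\tau_{j+1-\tau}-1)\big)-E\\
&=\sum_\tau\theta_\tau\,r^\tau_{j+1-\tau}+E'.
\end{aligned}
$$
Here $E'$ is balanced, and Lemma 5(b) gives
$$\|E'\|\le\frac p{10}\cdot\frac{5\rho}p+\frac{7\rho}p\le\rho.$$
Divide the old weights by $1+F$, and introduce $r^{j+1}=E'/(1+F)$ with weight one. This restores (8). In particular, $\|\hat P_J\|_2\le2$.

If a probability density is within a small $L_1$ distance $e$ of another function, their fourfold products are within $(1+e)^4-1\le5e$. Together with Lemma 5(c), this gives
$$\|h_{P_J}-\hat P_J\|_1=O(15^J2^{-p})\le2^{-p/2},$$
which proves (a).

Call a cell intact if the recursive sampling takes the product branch at all its ancestors. At each level this has probability at least $1-J\kappa$, so the cell is intact with probability at least $1-J^2\kappa\ge0.99$. The prefix before it is a concatenation of zero-sum words. This proves (b). ∎

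### 4.3 Limits on Profit (Negative Regret)

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $\delta>0$ and $1\le K\le cT$, and suppose that $\alpha:=\max\{\delta,\delta^2\}K/T\le c$. Then*
$$V(T,K,\delta)\ge\frac{\sqrt T}{10}-CT\exp(-c\,\alpha^{-1/15}).$$
*If $\delta\le1/2$, the bound holds even for sequences with a $\delta$-strong leader at every time $t\ge1$.*

*Proof.* It suffices to treat $d=2$. Further experts can be given loss one in every round. This preserves strong leaders, and selecting such an expert yields no information and no smaller loss. We construct a distribution on qualifying sequences and bound the expected regret of an arbitrary deterministic learner.

Let $p$ be the largest power of two at most $c_1\alpha^{-1/15}$, where $c_1$ is a small absolute constant. Taking $c$ small makes $p$ as large as required. Put $T_1=T/10^4$.

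*Step 1: the base word.* Choose integers $M,D,m$ as follows.

- If $\delta\le1/2$, take $M=\lfloor1/(2\delta)\rfloor$, $D=1$ and $m=M$.
- If $\delta>1/2$, take $M=1$, $D=\lceil\delta+1/2\rceil$ and $m=pD^2$.

One round uses the average of the loss vectors encoding $M$ consecutive symbols. We reveal all $M$ losses of the selected expert, which can only help the learner.

A positive segment has $m$ symbols: $D$ ones in uniformly random positions, and zeros elsewhere. A negative segment is defined likewise with $-1$. An *active word* consists of four independent segments, with signs $(+,-,-,+)$ or $(-,+,+,-)$ chosen by a fair coin. It occupies $n_0=4m/M$ rounds. Let $P_0$ produce an active word with probability
$$\pi=8Kn_0/T_1,$$
and the zero word otherwise.

If $\delta\le1/2$, then $\pi\le1$ because $K\le cT$. A segment has shadow $1\pm\bar y$, where $\bar y$ is the average of $M$ signs. By (4), $\|\bar y\|^2\le\min\{1,p/M\}$. The fair coin removes odd-degree terms, so
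$$\|h_{P_0}-1\|\le7\pi p/M=O(p\alpha).$$

If $\delta>1/2$, then $\pi=O(p\alpha)$. In the shadow of a segment, every coefficient of degree $k$ has magnitude at most $(D/m)^k$. By (4), the squared norm of this shadow is at most $\exp(pD^2/m)=e$. Therefore
$$\|h_{P_0}-1\|\le(e^2+1)\pi=O(p\alpha).$$

For small $c_1$, both cases have $\pi\le1$ and $\|h_{P_0}-1\|\le\rho$. In particular, $n_0\le T_1$.

*Step 2: long blocks.* Let $J\le p/10$ be the largest integer with $4^Jn_0\le T_1$, and put $N=4^J$. Then
$$Nn_0>T_1/4\qquad\text{or}\qquad J=\lfloor p/10\rfloor.\tag{9}$$
In either case $\pi N\ge2$. In the first case this follows from the definition of $\pi$. In the second it follows from $\pi\ge\alpha$ and $N=\exp(\Omega(\alpha^{-1/15}))$.

Apply Proposition 6. By Markov's inequality, at least $N/2$ cells are intact with probability at least $0.98$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $2/5$, at least $\pi N/4$ cells are both intact and active. Let $P^*$ be the law conditioned on this event. Its shadow satisfies $h_{P^*}\le\frac52h_{P_J}$ pointwise.

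*Step 3: the loss sequence.* Start with one round of losses $(0,1/(2M))$. Continue with $\lfloor T_1/(Nn_0)\rfloor$ independent blocks drawn from $P^*$. In each remaining round, use $(0,1)$ or $(1,0)$ according to a fresh fair coin.

Let $X_t=L_t(2)-L_t(1)$. During an intact active cell, $X_t$ visits both $(1/2+D)/M\ge\delta$ and $(1/2-D)/M\le-\delta$. The number of changes is thus at least
$$\frac{T_1}{2Nn_0}\cdot\frac{\pi N}4=K.$$
Moreover, $X_t$ is an odd multiple of $1/(2M)$ for all $t\ge1$. When $\delta\le1/2$, every such time has a $\delta$-strong leader.

*Step 4: the learner's gain.* Condition on the observations before a block. The learner's expected value of $\sum_tx_t\Delta_t$ on that block is $\mathbb E_y[h_{P^*}(y)G(y)]$, where $y$ is uniform and
$$G(y)=\sum_tx_t\,\bar y_t.$$
Here $\bar y_t$ is the average of the $M$ signs in round $t$, and $x_t$ depends only on earlier rounds. Under uniform signs, $G$ is a sum of martingale differences. Hence $\|G\|_2\le\sqrt{Nn_0}$, and also $|G|\le Nn_0$. Proposition 6(a) gives
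$$\mathbb E_y[h_{P^*}G]\le\frac52\,\mathbb E_y\big[h_{P_J}|G|\big]\le5\sqrt{Nn_0}+\frac52\,2^{-p/2}Nn_0.$$

Sum over the blocks and use (9). The first round contributes at most $1/2$, and the final fair-coin rounds contribute zero in expectation. Thus
$$\mathbb E\sum_{t=1}^Tx_t\Delta_t\le\frac{\sqrt T}{10}+\frac12+O(T2^{-p/10}).\tag{10}$$

There are at least $T/2$ fair-coin rounds. A sum of $n$ fair signs has expected absolute value at least $\sqrt{n/3}$, and an independent shift cannot reduce this expectation. So $\mathbb E|X_T|\ge\sqrt{T/6}$. Since $T\ge1/c$ is large, (3) and (10) prove the theorem. ∎

## 5 Thresholds for Learners and Market Makers

**Corollary 8.** *Fix $d\ge2$, let $T$ be sufficiently large, and let $1\le K\le cT$.*

*(a) Suppose $\delta\le1$. If $\delta K\le cT/\ln^{15}T$, then $V\ge\sqrt T/20$. If $\delta K\ge C_dT\ln\ln T/\sqrt{\ln T}$, where $C_d$ depends only on $d$, then $V\le-T^{0.9}$.*

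*(b) Fix $\delta\le1$ and $0<\epsilon\le c$, and put $K=\lfloor\epsilon T\rfloor$ and $\alpha=\delta\epsilon$. As $T\to\infty$, every limit point of $-V/T$ lies between*
$$\exp\big(-O((d/\alpha)^2\ln^2(d/\alpha))\big)\qquad\text{and}\qquad C\exp(-c\,\alpha^{-1/15}).$$

*(c) Suppose $\delta\ge1$. If $\delta^2K\le cT/\ln^{15}T$, then $V\ge\sqrt T/20$. If $\delta^2K\ge CdT\ln(dT)$, then $V\le-\delta K/2$.*

*Proof.* All lower bounds on $V$ follow from Theorem 7. For the upper bound in (a), choose $C_d$ so that $B\le T^{0.04}$ in Theorem 4. The same theorem, applied with $\alpha/2$, gives the positive rate in (b). The upper bound in (c) follows from Proposition 1. ∎

Now return to the market of Section 2.2. One trader fixes a schedule $\omega\in\{-1,0,1\}^T$ in advance. When $\omega_t\ne0$, the order is $Y_t=\omega_t$. Otherwise a noise trader submits an independent fair sign. The market maker sees every order but not who placed it, and may use any randomized online pricing rule.

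A *round trip* is a return of the scheduled trader's position to zero from a nonzero value. If orders were labelled, setting $x_t$ to minus the sign of this position would add $1/2$ per round trip to the expectation of the first term in (2). Without labels, a nearly linear number of round trips is needed to guarantee a profit.

**Corollary 9.** *Let $T$ be sufficiently large, and measure profit by (2). If $1\le K\le cT/\ln^{15}T$, every pricing rule has expected profit at most $-\sqrt T/20$ on some schedule with at least $K$ round trips. If $K\ge CT(\ln\ln T)^2/\ln T$, some pricing rule has expected profit at least $T^{0.9}$ on every schedule with at least $K$ round trips.*

*Proof.* For the first claim, use the words from Theorem 7 with $\delta=1/2$, replacing the initial round by a zero symbol. Every intact active cell contains a round trip, and the density of the order flow is the shadow. The proof of (10) therefore bounds $\mathbb E\sum_tx_tY_t$. The final fair signs give $\mathbb E|\sum_tY_t|\ge\sqrt{T/6}$.

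For the second claim, run Algorithm 2 with two experts and $\gamma=C(\ln\ln T)^2/\ln T$. When it selects expert 1, post price 1 and report loss $(1-Y_t)/2$. Otherwise post price 0 and report loss $(1+Y_t)/2$. This simulates the encoding of $\omega$ from Section 4.1.

Every round trip contributes at least one to $\Gamma_{12}$, so $\Gamma_{12}\ge\gamma T$. Also, $\mathbb E\,x_tY_t=\mathbb E\,x_t\omega_t$ and $\mathbb E|\sum_t(Y_t-\omega_t)|\le\sqrt T$. By (2) and (3), the expected profit is at least $-\mathbb E\,\mathrm{Reg}-\sqrt T/2$. For large $C$ we have $B\le T^{0.04}$, and Theorem 4 completes the proof. ∎

## 6 Conclusions and Future Work

The two sources of negative regret proposed in [7] respond differently to limited feedback. Tracking is essentially preserved. Frequent changes of small-margin leaders still force a profit, but its rate is exponentially small, and the required number of changes becomes nearly linear in the horizon.

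We have not determined the exact power of the logarithm in the threshold. Our bounds place it between $1/2$ and $15$, and the constants are far from practical. The algorithm is analyzed only for sequences fixed in advance. The market result concerns posted prices and does not impose a cost-function structure. Finding the exact exponent and removing these two restrictions remain open.

## A Proof of Lemma 5

We encode the discrepancy in a law whose words all have the same nonzero sum. Two copies with opposite signs form a zero-sum word. Two copies with equal signs form the corresponding law at the next scale.

Set
$$4^s=2^{12}p^{10},\qquad k=8p^2,\qquad\lambda=\kappa4^{-s}=p^2\rho.$$
Note that $k$ divides $4^s$. The even part of a function $f$ is $(f(y)+f(-y))/2$. Taking even parts does not increase the norm.

### A.1 The First $s$ Levels

For $i\le s$, let $r_i=\Sigma^ir$, let $Q_i$ be concentrated on the zero word, and put $\hat Q_i=1$. Properties (b) and (c) hold with no error. For every $i\ge0$, inequality (4) gives
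$$\|\Sigma^ir\|\le2^i\sqrt p\,\rho=2^{i-s}\kappa\sqrt{p\rho}.\tag{11}$$
This proves (a) for $i\le s$.

### A.2 A Law with a Fixed Nonzero Sum

Divide $4^sn$ coordinates into $4^s$ slots of length $n$, and divide the slots into groups of $k$. Put $A=\lceil\sqrt{2pn}\rceil$.

For a slot $l$ and a sign vector $y$, consider the following procedure. First read the whole slot. If its sum exceeds $A$ in absolute value, declare failure. Otherwise, read the remaining coordinates of its group in a fixed order until the total is $\pm A$, stopping at once if it already is. Declare failure if the group is exhausted first. Let $\sigma_l(y)$ be the sign of the total on success, and zero on failure. The function $\sigma_l$ is odd and depends only on the group of $l$.

Under uniform signs, Hoeffding's inequality bounds the first kind of failure by $2e^{-p}$. From any integer point in $[-A,A]$, the expected time to hit $\pm A$ is at most $A^2\le3pn$. Each stretch of $6pn$ steps therefore succeeds with conditional probability at least $1/2$. At least $p$ such stretches are available, so
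$$\Pr(\sigma_l=0)=O(2^{-p}).\tag{12}$$

Write $r^{(l)}$ for $r$ applied to slot $l$, and define
$$\hat R_s=4^{-s}\sum_l\big(1+r^{(l)}/\lambda\big)(1+\sigma_l).$$
Since $r$ is even and $\sigma_l$ is odd, the even part of $\hat R_s$ is $1+r_s/\kappa$. In particular, $\hat R_s$ has mean one.

We now realize this function approximately as a shadow. Choose $l$ and $y$ uniformly. Form the word that equals $y$ on the coordinates read and zero elsewhere, and give it weight
$$2\big(1+r^{(l)}/\lambda\big)_+\,\mathbf 1\{\sigma_l=1\}.$$
For fixed $l$, these words are the leaves of a decision tree, and the weight depends only on the leaf. A leaf of depth $q$ has probability $2^{-q}$, and its shadow is $2^q$ times the indicator of its subcube. The shadow of the weighted measure is therefore the average of the displayed weight over $l$.

We have $\mathbb E|r/\lambda|^p\le p^{-2p}$. For real $z$, we also have $(-1-z)_+\le|z|^p$ and $|1+z|\le2+|z|^p$. Together with (12), these show that this shadow is within $O(2^{-p})$ of $\hat R_s$ in $L_1$. Normalizing gives a probability law $R_s$ whose words all sum to $A$, with
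$$\|h_{R_s}-\hat R_s\|_1=O(2^{-p}).$$

### A.3 Passing to the Next Scale

For $i\ge s$, take four quarters, each of length $4^in$, and choose an ordered pair of distinct quarters uniformly. Fill these with independent samples from $R_i$, and fill the other two with zeros. This defines $R_{i+1}$. Negating the second sample defines $Q_{i+1}$. All words of $R_i$ have the same sum, so $Q_{i+1}$ is zero-sum.

Write $\hat R_i=1+u_i+g_i$, with $u_i$ even and $g_i$ odd. Define the approximate shadows by the same operations:
$$\hat R_{i+1}=\frac16\sum_{a<b}\hat R_i^{(a)}\hat R_i^{(b)},\qquad
\hat Q_{i+1}=\frac16\sum_{a<b}\Big[(1+u_i^{(a)})(1+u_i^{(b)})-g_i^{(a)}g_i^{(b)}\Big].$$
Here $a,b$ range over the four quarters. Both functions have mean one, and $\hat Q_{i+1}$ is even. The $L_1$ error at most triples at each level, which proves (c).

The even part of $\hat R_{i+1}$ is the expression for $\hat Q_{i+1}$ with the opposite sign on the terms $g_i^{(a)}g_i^{(b)}$. These terms cancel in the sum, leaving
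$$u_{i+1}+(\hat Q_{i+1}-1)=\Sigma u_i+\frac13\sum_{a<b}u_i^{(a)}u_i^{(b)}.\tag{13}$$

Put $r_i=\kappa u_i$ for $i\ge s$. This function is balanced and agrees with the earlier definition at $i=s$. By (13), the error in (b) at level $i+1$ is at most $2\kappa\|u_i\|^2$. Both (a) and (b) will follow from
$$\|u_i\|\le\tfrac32\sqrt{p\rho}\qquad(s\le i\le p/10).\tag{14}$$

### A.4 Proof of (14)

For a group $G$, put
$$W_G=\frac1k\sum_{l\in G}\Big[\big(1+r^{(l)}/\lambda\big)(1+\sigma_l)-1\Big].$$
Under uniform signs, these variables are independent and centered, and $\|W_G\|\le2$.

Let $\mathcal S_i$ be the random set of groups obtained by recursively choosing two of four quarters down to level $s$, and then choosing one uniform group in each selected level-$s$ block. By construction,
$$\hat R_i=\mathbb E_{\mathcal S_i}\prod_{G\in\mathcal S_i}(1+W_G)=\sum_S\Pr(S\subseteq\mathcal S_i)\prod_{G\in S}W_G.\tag{15}$$
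Define
$$\psi_i=\sum_{S\ne\emptyset}\Pr(S\subseteq\mathcal S_i)^2(4p)^{|S|}.$$
At every level, the singletons contribute exactly
$$z:=\psi_s=4pk\,4^{-s}=2^{-7}p^{-7}.$$

A specified quarter is chosen with probability $1/2$, and a specified pair with probability $1/6$. Sets meeting three or more quarters have probability zero. Therefore
$$\psi_{i+1}=4\cdot\tfrac14\,\psi_i+6\cdot\tfrac1{36}\,\psi_i^2=\psi_i+\psi_i^2/6.$$
Since $pz\le1$, induction gives $\psi_i\le z+(i-s)z^2\le2z$ in the required range. By (4), the terms of (15) with $|S|\ge2$ have total norm at most
$$\sqrt{\psi_i-z}\le\sqrt p\,z=\tfrac12\sqrt{p\rho}.$$

The even part of $W_G$ is $(k\lambda)^{-1}\sum_{l\in G}r^{(l)}$. Hence the even part of the terms of (15) with $|S|=1$ is $2^{s-i}\Sigma^ir/\kappa$. By (11), its norm is at most $\sqrt{p\rho}$. Adding the two bounds proves (14), and hence Lemma 5. ∎
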